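# DIRICHLET BOUNDARY CONTROL ON SHAPE-REGULAR MESHES: CONVERGENCE, SPURIOUS LIMITS, AND THE LOSS OF HALF AN ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the standard piecewise linear discretization of Dirichlet control problems in a plane polygon, with an $L^2$ control cost and bounds on the control. The triangulations are only required to be shape regular. For the Laplace equation, with tracking in the whole domain and bounds of opposite signs, the discrete controls converge to the optimal control on every such family of meshes if and only if the adjoint state belongs to $H^2$. This holds for all targets exactly when the polygon is convex. Every nonconvex polygon has a family on which, for an open dense set of targets, the limit is a different control, which we identify. If the state is observed only in an interior subdomain, convergence can fail in every polygon.

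For semilinear problems in convex polygons we estimate the error of global solutions, under a second order condition and for an adjoint state in $W^{2,p}$, $p>2$. The error is $O(h^{1/2-1/p})$ on all shape-regular meshes if the cost is uniformly convex in the state and the data satisfy global derivative bounds. The resulting order $1/2$ for smooth solutions cannot be improved. On nonobtuse shape-regular meshes these two assumptions are unnecessary, and the error is $O(h^{1-1/p})$ for $p<\infty$.

**Key words.** Dirichlet control, shape-regular meshes, semilinear elliptic equation, spurious solutions, error estimates

**AMS subject classifications.** 65N30, 65N12, 65N15, 49M25

## 1. Introduction

This paper is concerned with the meshes on which the finite element approximation of a Dirichlet control problem converges. Casas and Raymond [6] proved the estimate $\|\bar u-\bar u_h\|_{L^2(\Gamma)}=O(h^{1-1/p})$ for semilinear equations in convex polygons. They made two hypotheses on the triangulations:

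(H1) they are quasi-uniform;

(H2) they have no obtuse angles.

For linear-quadratic problems, later work dispensed with (H2) and improved the orders. We refer to May, Rannacher, and Vexler [14], to Apel, Mateos, Pfefferer, and Rösch [2] for general polygons, to Deckelnick, Günther, and Hinze [8] for curved domains, and to Pfefferer and Vexler [16] for convex polyhedra. Meshes with a prescribed grading are treated by Apel, Nicaise, and Pfefferer [3] for the state equation, and by Pfefferer and Winkler [17].

Adaptive refinement, as used by Du and Cai [10], guarantees only shape regularity. This suffices when the control is penalized in the energy space; see Karkulik [13]. For the $L^2(\Gamma)$ cost we have found no convergence theorem in this generality. The usual proofs need a uniform bound for the discrete harmonic extension from $L^2(\Gamma)$ to $L^2(\Omega)$, which comes from an inverse inequality; see [5] and [6, Lemma 5.1].

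We show that this bound is false on shape-regular meshes, even for data measured in $L^\infty(\Gamma)$, and we determine the consequences for the control problem. In items 1, 2, and 4 below, the state is harmonic and zero lies strictly between the control bounds.

1. For tracking in all of $\Omega$, the method converges on every shape-regular family if and only if the adjoint state is in $H^2(\Omega)$. In a nonconvex polygon this fails generically. There is then a family on which the coefficients of the dual singular functions become additional controls, free of cost (Theorem 6.1).
2. For tracking of a harmonic target in an interior subdomain, every polygon has a family on which the discrete controls tend to zero while the discrete states reach the target (Theorem 6.2).
3. In convex polygons, global solutions of semilinear problems that satisfy the second order condition of [6] are approximated with order $1/2-1/p$. This requires a cost that is uniformly convex in the state, and global derivative bounds. Under (H2) the order $1-1/p$ of [6] holds without these assumptions and without (H1) (Theorem 4.1).
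4. In convex polygons the order $1/2$ is optimal for smooth solutions, both for the states and, up to a logarithm, for the controls (Theorem 7.1).

Thus, for the tracking problem, either hypothesis of [6] can be dropped, but dropping both costs half an order.

The positive results avoid the missing bound by letting the cost functional control the state. They use the superapproximation argument of Demlow, Guzmán, and Schatz [9]. Under (H2) they also use a weighted estimate, of the kind proved for quasi-uniform meshes in [16].

The negative results rest on a self-similar mesh in which exponentially small boundary values generate a discrete harmonic function of unit size. In particular, Schatz's weak maximum principle [18] fails on these meshes. The construction exploits the stiffness of flat triangles, known since Babuška and Aziz [4]. Spurious dual singular functions also occur, for a different reason, when the hinged plate problem is split into two Poisson problems [19].

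The minimum angle in our examples is independent of $h$ but very small, and we do not estimate it. We do not know whether similar examples can be produced by bisection.

Section 2 states the problem and its discretization. Section 3 contains the estimates for the discrete state equation, and section 4 the error estimates. The self-similar mesh is built in section 5. It is applied to convergence in section 6 and to lower bounds in section 7.

## 2. The control problem and its approximation

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected polygon with Lipschitz boundary $\Gamma$, and let $\delta(x)=\operatorname{dist}(x,\Gamma)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $a(y,w)=(\nabla y,\nabla w)$. A subscript indicates another set of integration. Constants $c,C>0$ do not depend on $h$.

Let $O_1,\dots,O_k$ be the reentrant vertices, with angles $\omega_i$, and put $\lambda_i=\pi/\omega_i\in(1/2,1)$. Let $S_i$ be the singular function $r_i^{\lambda_i}\sin(\lambda_i\vartheta_i)$, multiplied by a radial cutoff with small support that equals one near $O_i$. Denote by $\mathcal N$ the orthogonal complement of $\Delta(H^2(\Omega)\cap H^1_0(\Omega))$ in $L^2(\Omega)$.

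By [11, Chapter 4] and [12, Chapter 2], $\mathcal N$ has a basis $\psi_1,\dots,\psi_k$ such that the solution $w_g\in H_0^1(\Omega)$ of $-\Delta w=g$ satisfies
$$
w_g=w_g^{\rm reg}+\sum_{i=1}^k(g,\psi_i)S_i,\qquad \|w_g^{\rm reg}\|_{H^2(\Omega)}\le C\|g\|. \tag{2.1}
$$
For $p>2$ close to $2$ we have $\psi_i\in L^p(\Omega)$, and $g\in L^p(\Omega)$ implies $w_g^{\rm reg}\in W^{2,p}(\Omega)\subset C^1(\bar\Omega)$. Note that $\partial_\nu w_g\in L^2(\Gamma)$, and that $\mathcal N=\{0\}$ if and only if $\Omega$ is convex.

Given $N>0$ and real numbers $\alpha<\beta$, the problem is
$$
\text{(P)}\qquad \min_{u\in U^{ad}}J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\|u\|_\Gamma^2,\qquad U^{ad}=\{u\in L^2(\Gamma):\alpha\le u\le\beta\}.
$$
Here $y_u\in L^\infty(\Omega)$ solves $-\Delta y=f(x,y)$, $y|_\Gamma=u$, in the sense that
$$
(y,-\Delta w)=(f(\cdot,y),w)-(u,\partial_\nu w)_\Gamma\qquad\forall w\in H^1_0(\Omega)\text{ with }\Delta w\in L^2(\Omega). \tag{2.2}
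$$
We often omit the argument $x$. The following assumption is that of [6] and is always in force.

(A) The functions $f$ and $L$ are measurable in $x$ and of class $C^2$ in $y$, and $f_y\le0$. Moreover $L(\cdot,0)\in L^1(\Omega)$ and $f(\cdot,0),L_y(\cdot,0)\in L^{\bar p}(\Omega)$, with $2<\bar p<\infty$. On every set $\Omega\times[-M,M]$, the functions $f_y,f_{yy},L_{yy}$ are bounded and uniformly Lipschitz in $y$.

A second assumption is used only where stated.

(B) The functions $f_y,f_{yy},L_{yy}$ are bounded on $\Omega\times\mathbb R$, and $L_{yy}\ge c_L>0$.

The *tracking problem* is the case $f=0$, $L=\frac12(y-y_d)^2$, with $y_d\in L^{\bar p}(\Omega)$. It satisfies (B). In nonconvex domains we only consider $f=0$ and convex quadratic $L$.

A solution $\bar u$ with state $\bar y$ has an adjoint state $\bar\phi\in H^1_0(\Omega)$. With $H=L+\bar\phi f$,
$$
-\Delta\bar\phi=H_y(\bar y),\qquad \bar u=\operatorname{Proj}_{[\alpha,\beta]}(\partial_\nu\bar\phi/N). \tag{2.3}
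$$
If $\Omega$ is convex, then $\bar\phi\in W^{2,p}(\Omega)$ and $\bar y\in W^{1,p}(\Omega)$ for some $p>2$ [6, Theorems 3.3 and 3.4].

Put $\bar d=N\bar u-\partial_\nu\bar\phi$. The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Gamma)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\bar d\neq0$. The second order condition of [6] reads
$$
J''(\bar u)v^2=N\|v\|_\Gamma^2+\int_\Omega H_{yy}(\bar y)z_v^2\,dx>0\qquad\forall v\in C_{\bar u}\setminus\{0\}, \tag{2.4}
$$
where $-\Delta z_v=f_y(\bar y)z_v$ and $z_v|_\Gamma=v$. It always holds for the tracking problem.

Let $\{\mathcal T_h\}$ be conforming triangulations of $\Omega$, with $h_T=\operatorname{diam}T$ and $h=\max h_T\to0$. **All families in this paper are shape regular**, which means that their angles have a positive lower bound independent of $h$.

Let $Y_h$ be the space of continuous piecewise linear functions, with nodal basis $\{e_i\}$ and nodal interpolation operator $I_h$. Put $Y_{h0}=Y_h\cap H_0^1(\Omega)$. For $u_h\in Y_h|_\Gamma$, the discrete state is the unique $y_h\in Y_h$ with
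$$
y_h|_\Gamma=u_h,\qquad a(y_h,w_h)=(f(y_h),w_h)\quad\forall w_h\in Y_{h0}.
$$
For $f=0$ we call $y_h$ *discrete harmonic*. The discrete problem is
$$
(\mathrm P_h)\qquad\min J_h(u_h)=\int_\Omega L(x,y_h)\,dx+\frac N2\|u_h\|^2_\Gamma,\qquad u_h\in Y_h|_\Gamma\cap U^{ad}.
$$
Throughout, $\bar u_h$ is a global solution of $(\mathrm P_h)$ and $\bar y_h$ is its state.

## 3. Numerical analysis of the state equation

In this section $z\in Y_h$ and $g\in L^2(\Omega)$ satisfy
$$
a(z,w_h)=(g,w_h)\qquad\forall w_h\in Y_{h0}. \tag{3.1}
$$
We regard $h_T$ as a piecewise constant function.

**Lemma 3.1.** *In every polygon,*
$$
\|(\delta+h_T)\nabla z\|\le C(\|z\|+\|g\|). \tag{3.2}
$$
*If $\Omega$ is convex and* (H2) *holds, then*
$$
\|(\delta+h_T)^{1/2}\nabla z\|\le C(\|z\|+\|g\|+\|z\|_\Gamma). \tag{3.3}
$$

*Proof.* Let $\delta_h=I_h\delta$. Then $|\nabla\delta_h|\le C$ and $\delta\le\delta_h+h_T$. For $w=\delta_h^2z$ we have $|D^2w|\le C(|z|+\delta_h|\nabla z|)$ on each triangle. The interpolation estimate and the local inverse inequality $h_T\|\nabla z\|_T\le C\|z\|_T$ give
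$$
|a(z,w-I_hw)|\le C\|z\|\,(\|z\|+\|\delta_h\nabla z\|).
$$
Since $I_hw\in Y_{h0}$,
$$
\|\delta_h\nabla z\|^2=(g,I_hw)+a(z,w-I_hw)-2(z\nabla\delta_h,\delta_h\nabla z).
$$
As $\|I_hw\|\le C\|z\|$, Young's inequality and the inverse inequality yield (3.2).

Now let $\Omega$ be convex and assume (H2). The weights $c_{ij}^T=-a_T(e_i,e_j)$, $i\ne j$, are nonnegative and bounded. Subscripts denote nodal values. Summing over the triangles and their edges, we get the identity
$$
\sum_T\sum_{\{i,j\}}c^T_{ij}\,\frac{\delta_i+\delta_j}2\,(z_i-z_j)^2=a(z,I_h(\delta z))-\frac12\sum_iz_i^2\,a(\delta_h,e_i). \tag{3.4}
$$

The function $\delta$ is concave. At an interior node $i$, take an affine function $\ell\ge\delta$ with $\ell_i=\delta_i$. Then $a(\delta_h,e_i)\ge a(\ell,e_i)=0$. At a boundary node, $|a(\delta_h,e_i)|\le Ch_i$, where $h_i$ is the local mesh size. Shape regularity gives $\sum_{i\in\Gamma}h_iz_i^2\le C\|z\|_\Gamma^2$. Hence (3.4) is at most $C(\|g\|\|z\|+\|z\|^2_\Gamma)$.

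If an edge of $T$ has an endpoint in $\Omega$, then $\delta_i+\delta_j\ge c(\delta+h_T)$ on $T$. If both endpoints are on $\Gamma$, then $\delta\le h_T$ on $T$, and the corresponding terms $h_Tc_{ij}^T(z_i-z_j)^2$ sum to at most $C\|z\|_\Gamma^2$. Since $\|\nabla z\|_T^2=\sum_{\{i,j\}} c_{ij}^T(z_i-z_j)^2$, (3.3) follows. ∎

We put $s=1$ when we use (3.2) and $s=1/2$ when we use (3.3). The sum in parentheses on the corresponding right-hand side is denoted by $M_s$.

**Lemma 3.2.** *For $w\in H^2(\Omega)\cap H_0^1(\Omega)$,*
$$
|a(z,w)-(g,w)|\le CM_s\,\|h(\delta+h)^{-s}D^2w\|. \tag{3.5}
$$
*The last norm tends to zero with $h$. It is $O(h^{3/2-s-1/p})$ if $w\in W^{2,p}(\Omega)$, where $2<p\le\infty$ for $s=1$ and $2<p<\infty$ for $s=1/2$.*

*Proof.* By (3.1), we may replace $w$ by $w-I_hw$ on the left. On each triangle $\delta+h_T$ is comparable to a constant, and $h_T(\delta+h_T)^{-s}\le h(\delta+h)^{-s}$. So (3.5) follows from Lemma 3.1 and the local interpolation estimates.

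The norm tends to zero by dominated convergence. Finally, let $1/r=1/2-1/p$. Then $sr>1$, so that $\|h(\delta+h)^{-s}\|_{L^r(\Omega)}\le Ch^{1-s+1/r}$, and Hölder's inequality applies. ∎

**Corollary 3.3.** *Let $(z_h,g_h)$ satisfy* (3.1). *Suppose that $z_h\rightharpoonup z$ and $g_h\rightharpoonup g$ in $L^2(\Omega)$, and that $z_h|_\Gamma\rightharpoonup v$ in $L^2(\Gamma)$. Then $z_h\to z$ in $L^2_{\rm loc}(\Omega)$, and*
$$
(z,-\Delta w)=(g,w)-(v,\partial_\nu w)_\Gamma\qquad\forall w\in H^2(\Omega)\cap H^1_0(\Omega).
$$
*If $\Omega$ is convex and* (H2) *holds, then $z_h\to z$ in $L^2(\Omega)$.*

*Proof.* Local convergence follows from (3.2). The identity follows from (3.5), because $a(z_h,w)=(z_h,-\Delta w)+(z_h,\partial_\nu w)_\Gamma$.

For the last claim we use Hardy's inequality [15, Chapter 6],
$$
\|\delta^{-1/4}z_h\|\le C(\|\delta^{3/4}\nabla z_h\|+\|z_h\|).
$$
The right-hand side is bounded by (3.3), so no mass concentrates at $\Gamma$. ∎

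## 4. Error estimates in convex domains

**Theorem 4.1.** *Let $\Omega$ be convex, and assume either* (B) *or* (H2). *Every sequence $(\bar u_h,\bar y_h)$ with $h\to0$ has a subsequence converging strongly in $L^2(\Gamma)\times L^2(\Omega)$ to a global solution $(\bar u,\bar y)$ of* (P). *If this solution satisfies* (2.4) *and $\bar\phi\in W^{2,p}(\Omega)$, then along the subsequence*
$$
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|\le
\begin{cases}Ch^{1/2-1/p}&\text{under (B), for }2<p\le\infty,\\ Ch^{1-1/p}&\text{under (H2), for }2<p<\infty.\end{cases}
$$

Two lemmas precede the proof.

**Lemma 4.2.** *If $\Omega$ is convex and* (H2) *holds, the discrete states of admissible controls are uniformly bounded in $L^\infty(\Omega)$ for small $h$.*

*Proof.* Modify $f$ for $|y|>M$ so that it is nonincreasing and globally Lipschitz in $y$. Write the state of the modified equation as $y_h=z_h+\zeta_h$, with $z_h$ discrete harmonic and $\zeta_h\in Y_{h0}$. Under (H2), the discrete maximum principle and the discrete Stampacchia estimate [7] give
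$$
|z_h|\le\max(|\alpha|,|\beta|),\qquad\|\zeta_h\|_{L^\infty(\Omega)}\le C\|f(y_h)\|.
$$

Let $\zeta\in H_0^1(\Omega)$ solve $-\Delta\zeta=f(z_h+\zeta)$. By monotonicity, $\zeta$ is bounded in $L^\infty(\Omega)$, and hence in $H^2(\Omega)$, independently of $h$ and of large $M$. Céa's lemma gives $\|\zeta-\zeta_h\|\le C_Mh$. Therefore $\|y_h\|_{L^\infty(\Omega)}\le C+C_Mh$, with $C$ independent of $M$. For $M>C$ and small $h$, the function $y_h$ is also the state of the unmodified equation. ∎

Under (H2) we can therefore modify $f$ and $L$ for large $|y|$ without changing either problem. In both cases of the theorem we may thus assume that $f_y,f_{yy},L_{yy}$ are globally bounded.

**Lemma 4.3.** *In the setting of Theorem 4.1, let $\bar u$ solve* (P), *with $\bar\phi\in W^{2,p}(\Omega)$ and $2<p\le\infty$. Let $u_h^*=I_h\bar u$, and let $y_h^*$ be its discrete state. Then*
$$
\|u_h^*-\bar u\|^2_\Gamma+|(\bar d,u_h^*-\bar u)_\Gamma|+\|y_h^*-\bar y\|^2\le Ch^{2-2/p}.
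$$

*Proof.* Let $E\subset\Gamma$ be an edge of a triangle $T$, and let $o_E$ be the oscillation of $\partial_\nu\bar\phi$ on $E$. By (2.3), $|u_h^*-\bar u|\le Co_E$ on $E$. If $\bar d$ has a zero on $E$, then $|\bar d|\le Co_E$ there. Otherwise $\bar u$ is constant on $E$, and $u_h^*=\bar u$.

So the first two terms are bounded by $C\sum_E h_To_E^2$. Morrey's inequality gives $o_E\le Ch_T^{1-2/p}\|D^2\bar\phi\|_{L^p(T)}$. By Hölder's inequality,
$$
\sum_Eh_To_E^2\le Ch^{2-2/p}\Big(\sum_Eh_T\Big)^{1-2/p}\le Ch^{2-2/p}.
$$

Put $e=y_h^*-\bar y$. Testing the discrete equation with $y_h^*-I_h\bar y\in Y_{h0}$ shows that $\|e\|_{H^1(\Omega)}\le C$. Write $f(y_h^*)-f(\bar y)=qe$ with $-C\le q\le0$. Let $w\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta w-qw=e$. Then
$$
\|e\|^2=a(e,w-I_hw)-(qe,w-I_hw)-(e,\partial_\nu w)_\Gamma\le C(h+\|e\|_\Gamma)\|e\|.\qquad∎
$$

*Proof of Theorem 4.1.* Lemma 4.3 gives $\limsup J_h(\bar u_h)\le\min(\mathrm P)$. The states $\bar y_h$ are bounded in $L^2(\Omega)$, by coercivity of $L$ under (B) and by Lemma 4.2 under (H2). Take weak limits $\bar u$ and $\bar y$ along a subsequence.

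By Corollary 3.3 the states converge locally, so $f(\bar y_h)\rightharpoonup f(\bar y)$ and $\bar y$ satisfies (2.2). Solutions of (2.2) in $L^2(\Omega)$ are unique, by the duality argument just used. Hence $\bar y=y_{\bar u}$.

Both terms of the cost are lower semicontinuous along the subsequence. It follows that $\bar u$ is optimal and that each term converges. This gives strong convergence of the controls. The states converge strongly by uniform convexity of $L$ under (B), and by Corollary 3.3 under (H2).

We turn to the estimate. Take $s=1$ under (B) and $s=1/2$ under (H2), and put $\varepsilon_h=h^{3/2-s-1/p}$. Define
$$
R(y)=a(y,\bar\phi)-(f(y),\bar\phi),\qquad \mathcal Q(y)=\int_\Omega\big[H(y)-H(\bar y)-H_y(\bar y)(y-\bar y)\big]dx.
$$
Since $R(\bar y)=0$, Green's formula and (2.3) give, for any discrete control and its state,
$$
J_h(u_h)-J(\bar u)=R(y_h)+(\bar d,u_h-\bar u)_\Gamma+\frac N2\|u_h-\bar u\|_\Gamma^2+\mathcal Q(y_h). \tag{4.1}
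$$

Let $t_h^2=\|\bar u_h-\bar u\|^2_\Gamma+\|\bar y_h-\bar y\|^2$. The function $\bar y_h-y_h^*$ satisfies (3.1) with $g=f(\bar y_h)-f(y_h^*)$. Lemmas 3.2 and 4.3 therefore give $|R(\bar y_h)-R(y_h^*)|\le C\varepsilon_h(t_h+\varepsilon_h)$. Inserting (4.1) into $J_h(\bar u_h)\le J_h(u_h^*)$, we obtain
$$
(\bar d,\bar u_h-\bar u)_\Gamma+\frac N2\|\bar u_h-\bar u\|_\Gamma^2+\mathcal Q(\bar y_h)\le C\varepsilon_h(t_h+\varepsilon_h). \tag{4.2}
$$

We conclude by a contradiction argument modeled on [6, Lemma 7.2]. Suppose that $t_h/\varepsilon_h\to\infty$ along a subsequence. We may assume that
$$
v_h=(\bar u_h-\bar u)/t_h\rightharpoonup v,\qquad z_h=(\bar y_h-\bar y)/t_h\rightharpoonup z.
$$
Apply Corollary 3.3 to $(\bar y_h-y_h^*)/t_h$, which differs from $z_h$ by $o(1)$ in $L^2(\Omega)$ and in $L^2(\Gamma)$. The difference quotients of $f$ are bounded and converge in measure to $f_y(\bar y)$. Hence $z=z_v$. Moreover $z_h\to z$ locally in $L^2$, and globally under (H2).

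The limit $v$ inherits the sign conditions of $C_{\bar u}$, so $\bar dv\ge0$. Dividing (4.2) by $t_h$ gives $(\bar d,v)_\Gamma\le0$. Thus $v\in C_{\bar u}$.

The first term of (4.2) is nonnegative. Dividing by $t_h^2$, we get
$$
\limsup\Big(N\|v_h\|_\Gamma^2+\int_\Omega m_hz_h^2\,dx\Big)\le0,\qquad m_h=2\int_0^1(1-r)H_{yy}(\bar y+rt_hz_h)\,dr.
$$
The functions $m_h$ are bounded and converge in measure to $H_{yy}(\bar y)$. So the expression in parentheses equals
$$
J''(\bar u)v^2+N\|v_h-v\|_\Gamma^2+\int_\Omega m_h(z_h-z)^2dx+o(1).
$$

Under (B) we have $m_h\ge c_L/2$ in a fixed neighborhood of $\Gamma$, because $\bar\phi$ is continuous and vanishes on $\Gamma$. Under (H2) we have $\|z_h-z\|\to0$. In both cases the last integral is at least $c\|z_h-z\|^2-o(1)$. Since $\|v_h\|_\Gamma^2+\|z_h\|^2=1$, we conclude that
$$
J''(\bar u)v^2+c\,(1-\|v\|_\Gamma^2-\|z_v\|^2)\le0.
$$
Both terms are nonnegative. By (2.4) the first vanishes only for $v=0$, and then the second equals $c$. This is a contradiction. ∎

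## 5. Triangulations that amplify the boundary data

Consider the points
$$
P=(P_1,0),\quad Q=(Q_1,0),\quad B=B_2(\gamma,1),\quad A=A_2(\gamma,1),
$$
with $P_1<0<Q_1$, $0<B_2<A_2$, and $\gamma>0$. The union $D$ of the triangles $PQB$ and $BQA$, or any similar figure, will be called a *dart*. Its *base* is $PQ$, and its *upper sides* are $PB$, $BA$, and $AQ$. A triangulation is *compatible* if its only nodes on the upper sides are the vertices. We use the same terms for triangles and parallelograms with a distinguished base.

Let $Y^0(D)$ be the two-dimensional space of continuous functions that are affine on the two triangles and zero on the base. For a function $w$ vanishing on the base, $w^0\in Y^0(D)$ denotes its interpolant. Put
$$
F(w)=\frac{A_2w(B)-B_2w(A)}{A_2-B_2},\qquad\text{so that}\quad F(1)=1,\quad F(x_2)=0.
$$
The form $a$ is invariant under similarities. We shall also use repeatedly that $a_D(x_2,w)=0$ if $w$ vanishes on $\partial D$.

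**Theorem 5.1.** *Let $D$ be a dart and $\varepsilon>0$. There exist $\theta\in(0,1)$, $C>1$, and compatible triangulations $\mathcal D_n$ of $D$, for all large $n$, with the following properties. Their triangles belong to a fixed finite set of similarity classes, and those of $\mathcal D_n$ have diameter at least $C^{-n}$. For every $z^0\in Y^0(D)$ and $\mu\in\mathbb R$, there is a finite element function $z$ on $\mathcal D_n$, equal to $z^0$ on the upper sides, such that*
$$
a_D(z,w)=a_D(z^0,w^0)+\mu F(w) \tag{5.1}
$$
*for all finite element functions $w$ vanishing on the base, and*
$$
\|z\|_{L^\infty(D)}+\theta^{-n}\|z\|_{L^\infty(PQ)}\le C(\|z^0\|_{L^\infty(D)}+|\mu|), \tag{5.2}
$$
$$
\int_Dz\,dx\ge-\varepsilon(\|z^0\|_{L^\infty(D)}+|\mu|)\quad\text{if }z^0\ge0. \tag{5.3}
$$

Seen from outside, $D$ thus behaves like two ordinary triangles carrying an arbitrary load $\mu F$. This load is produced by exponentially small boundary values.

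We begin with a degenerate model problem. In a plane with coordinates $(\xi,x_2)$, take the convex quadrilateral with vertices
$$
A=(0,A_2),\quad B=(0,B_2),\quad V_0=(1,0),\quad V_1=(2,0).
$$
Split it into four triangles by an interior point $E$ with $E_2<B_2$. For finite element functions on this mesh, put
$$
b(z,w)=(1+\gamma^2)\int\partial_\xi z\,\partial_\xi w\;d\xi\,dx_2.
$$

**Lemma 5.2.** *The form $b$ is positive definite on the functions vanishing at $A$ and $B$. One can choose $E$ and numbers $0<\kappa<\kappa_1$ such that*
$$
b(z,e_A+e_B)=\kappa t-\kappa_1z(V_1)
$$
*whenever $z(A)=z(B)=t$, $z(V_0)=0$, and $b(z,e_E)=0$.*

*Proof.* Suppose that $z(A)=z(B)=0$ and $\partial_\xi z=0$. Inspecting the triangles $ABE$, $BV_0E$, and $V_0V_1E$ in turn, we find $z(E)=z(V_0)=z(V_1)=0$. This proves the first claim.

Let $Z$ equal $1$ at $A,B$ and $0$ at $V_0,V_1$, with $b(Z,e_E)=0$. Put $\kappa=b(Z,Z)>0$ and $\kappa_i=-b(Z,e_{V_i})$. From $b(Z,1)=0$ we get $\kappa=\kappa_0+\kappa_1$. For $z$ as in the statement,
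$$
b(z,e_A+e_B)=b(z,Z)=\kappa t-\kappa_1z(V_1).
$$
It remains to arrange that $\kappa_0<0$.

On $V_0V_1E$ we have $\partial_\xi Z=0$. On $BV_0E$ we have
$$
Z=x_2/B_2+(Z(E)-E_2/B_2)\,e_E,\qquad\partial_\xi e_E>0,\qquad\partial_\xi e_{V_0}<0.
$$
So $\kappa_0$ has the sign of $Z(E)-E_2/B_2$.

Keep $E_2$ fixed and let $E$ approach the side $AV_1$. On $AEV_1$ we have $Z=x_2/A_2+(Z(E)-E_2/A_2)e_E$, and the integral of $(\partial_\xi e_E)^2$ over this triangle tends to infinity. The other three triangles do not degenerate. Since $Z(E)$ minimizes $b(Z,Z)$, it tends to $E_2/A_2$, which is less than $E_2/B_2$. ∎

The inequality $\kappa<\kappa_1$ is the source of the amplification. For $\eta>0$, write $|(t,\mu)|_\eta=|t|+\eta|\mu|/\kappa$.

**Lemma 5.3.** *There exist $m\in\mathbb N$, $\theta<1$, and $C_0$ with the following property. For every small $\eta>0$, $D$ has a compatible triangulation $\mathcal D$ that contains disjoint darts $D^1,\dots,D^{2m}$. Each $D^j$ is similar to $D$, consists of its two triangles, and has its base in $PQ$. We denote its functional by $F^j$.*

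*For all $t,\mu\in\mathbb R$, there are numbers $\mu^j$ and a finite element function $z$, zero on $PQ$ and equal to $t$ at $A$ and $B$, such that*
$$
a_D(z,w)+\sum_j\mu^jF^j(w)=a_D(z^0,w^0)+\mu F(w) \tag{5.4}
$$
*for all finite element functions $w$ vanishing on $PQ$, and*
$$
|(F^j(z),\mu^j)|_\eta\le\theta\,|(t,\mu)|_\eta,\qquad\|z\|_{L^\infty(D)}\le C_0|(t,\mu)|_\eta. \tag{5.5}
$$
*Up to a set of area $O(\sqrt\eta)$, $D$ is covered by two triangles of $\mathcal D$ with bases in $PQ$ and apexes $A$ and $B$.*

*Proof. Step 1: the triangulation.* We use the oblique coordinate $\xi=x_1-\gamma x_2$, which vanishes at $A$ and $B$. Reflect $D$ in the $x_2$-axis and scale it by a small factor $\tau$. Place $2m$ horizontal translates of this copy from left to right, with vertices $Q^j,A^j,B^j,P^j$. Now $Q^j$ is the left end of the base, and $\xi(A^j)<\xi(B^j)$ because $\gamma>0$.

We require $\xi(A^1)=1$ and $\xi(B^{2m})=2$. The first $m$ copies form one group and the last $m$ another. Within a group, consecutive copies differ by a translation of length $\ell\tau$. For a large fixed $\ell$ and small $\tau$, the copies are disjoint, the quadrilaterals $B^jP^jQ^{j+1}A^{j+1}$ between them are convex, and $\xi$ increases along the polygonal line $A^1B^1A^2\cdots B^{2m}$. Split each of these quadrilaterals by a diagonal.

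Next scale this whole configuration by $\eta$ about the origin, keeping the names of the points. Add the node $E$ of Lemma 5.2, with its $\xi$-coordinate multiplied by $\eta$. Add also the nodes $G^\pm=(\pm\sqrt\eta,0)$. Complete the triangulation with:

- the *core* triangles $ABE$, $BA^1E$, $B^{2m}AE$, and those joining $E$ to the segments of the polygonal line;
- the triangles $PG^-B$, $G^-A^1B$, $G^-Q^1A^1$ on the left;
- the triangles $G^+QA$, $B^{2m}G^+A$, $P^{2m}G^+B^{2m}$ on the right.

For small $\eta$ these triangles are positively oriented and, with the previous ones, tile $D$. The interior nodes are $E$ and the points $A^j,B^j$. The triangles $PG^-B$ and $G^+QA$ cover $D$ up to area $O(\sqrt\eta)$.

*Step 2: two limits.* Fix $m$ and $\tau$, and let $\eta\to0$. Each triangle outside the core has $h_T^2/|T|=O(\eta^{-1/2})$. Its contribution to the matrix of $\eta\,a_D$ therefore tends to zero.

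In the coordinates $(\xi/\eta,x_2)$, the core converges to the mesh of Lemma 5.2, with the triangle $V_0V_1E$ subdivided by the limits of the nodes $A^j,B^j$ on $V_0V_1$. We have
$$
|\nabla z|^2=(1+\gamma^2)(\partial_\xi z)^2-2\gamma\,\partial_\xi z\,\partial_2z+(\partial_2z)^2,
$$
where $\partial_2$ is taken at fixed $\xi$. Hence the matrix of $\eta\,a_D$ converges to that of the form $b$ on the subdivided mesh. This form is again positive definite on functions vanishing at $A$ and $B$.

Now let $\tau\to0$. Two consecutive nodes on $V_0V_1$ at distance $d$ contribute $(1+\gamma^2)E_2/(2d)$ times the square of the difference of their values. Within a group $d=O(\tau)$. So this is a finite-dimensional penalty limit, which forces a common value on each group. The limit problem is posed on the four-triangle mesh of Lemma 5.2. Since $F^j(1)=1$, the functional $F^j$ becomes evaluation at $V_0$ for $j\le m$ and at $V_1$ for $j>m$.

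*Step 3: the loads.* Given $t$ and $M$, let $\hat z$ be the function on the four-triangle mesh with
$$
\hat z(A)=\hat z(B)=t,\quad\hat z(V_0)=0,\quad\hat z(V_1)=(\kappa t-M)/\kappa_1,\quad b(\hat z,e_E)=0.
$$
By Lemma 5.2, $b(\hat z,e_A+e_B)=M$. Define
$$
\eta\mu^j=-b(\hat z,e_{V_0})/m\quad(j\le m),\qquad\eta\mu^j=-b(\hat z,e_{V_1})/m\quad(j>m).
$$
Let $z$ be the function on $\mathcal D$ with the prescribed boundary values such that $a_D(z,w)+\sum_j\mu^jF^j(w)=0$ for all $w$ vanishing on $\partial D$.

For $w$ vanishing only on the base, the expression $a_D(z,w)+\sum_j\mu^jF^j(w)-a_D(z^0,w^0)$ depends only on $w(A)$ and $w(B)$. It is zero for $w=x_2$. It therefore equals $\mu F(w)$ for some $\mu$, which is (5.4).

All these quantities are linear in $(t,M)$. Let $\eta\to0$ and then $\tau\to0$. By Step 2, the nodal values of $z$ converge to those of $\hat z$. Taking $w=e_A+e_B$ in (5.4) shows that $\eta\mu\to M$. Finally,
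$$
\max_i|\hat z(V_i)|+\frac{\eta|\mu^j|}{\kappa}\le\Big(\frac\kappa{\kappa_1}+\frac Cm\Big)\Big(|t|+\frac{|M|}\kappa\Big),
$$
with $C$ independent of $m$.

Choose $m$ and $\theta$ with $\kappa/\kappa_1+C/m<\theta<1$. Then take $\tau$ small, and afterwards $\eta$ small. The linear map $(t,M)\mapsto(t,\eta\mu)$ is as close to the identity as we wish. So every pair $(t,\mu)$ is attained, and (5.5) holds. ∎

*Proof of Theorem 5.1.* Every element of $Y^0(D)$ is the sum of a multiple of $x_2$ and a function with the same value $t$ at $A$ and $B$. This value is $t=F(z^0)$. Adding the same multiple of $x_2$ to $z$ and $z^0$ changes neither (5.1) nor the values on the base. It suffices to construct $z$ when $z^0(A)=z^0(B)=t$, with
$$
\|z\|_{L^\infty(D)}\le K_n|(t,\mu)|_\eta,\qquad\|z\|_{L^\infty(PQ)}\le K_0\theta^n|(t,\mu)|_\eta, \tag{5.6}
$$
and to bound the numbers $K_n$.

For $\mathcal D_0$, choose points $R_1,R_2,R_3$ in this order inside the base, with $R_2$ to the right of the origin. Use the triangles $PR_1B$, $R_1R_2B$, $BR_2A$, $R_2R_3A$, and $R_3QA$. There are no interior nodes, so (5.1) consists of two equations. We have
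$$
a_D(e_{R_1},e_B)\ne0,\qquad a_D(e_{R_3},e_A)\ne0,\qquad a_D(e_{R_1},e_A)=a_D(e_{R_3},e_B)=0.
$$
Hence we can put $z(R_2)=0$ and solve for $z(R_1)$ and $z(R_3)$. This gives (5.6) for $n=0$.

Let $\mathcal D_{n+1}$ be obtained from $\mathcal D$ by giving each $D^j$ a similar copy of $\mathcal D_n$. The claims about shapes and diameters are then clear.

Take the function of Lemma 5.3. Replace it in each $D^j$ by the solution of level $n$ associated with its restriction to $D^j$ and with $\mu^j$. Adding the identities (5.1) for the $D^j$ and using (5.4), we obtain (5.1) on $\mathcal D_{n+1}$. By (5.5), the bounds (5.6) hold at level $n+1$ with $K_{n+1}\le C_1+\theta K_n$. Here $C_1$ depends only on $C_0$ and the shape of $D$. This proves (5.2).

For large $n$ we have $K_n\le2C_1/(1-\theta)$, and this bound does not depend on $\eta$. If $z^0\ge0$, then $z\ge0$ on $PG^-B$ and on $G^+QA$. The rest of $D$ has area $O(\sqrt\eta)$, so (5.3) holds once $\eta$ is fixed small enough. ∎

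**Corollary 5.4.** *Let $K=PQAX$ be a parallelogram with base $PQ$, split by one diagonal, and define $Y^0(K)$ and $w^0$ accordingly. Theorem 5.1, without* (5.3), *holds for $K$ with the functional $F_K(w)=w(A)-w(X)$.*

*Proof.* After a reflection, which changes at most the sign of $F_K$ and the choice of diagonal, we may assume that $A_1>P_1$. Choose $B$ inside the triangle $PQA$, close to the midpoint of $PA$, and join it to the four vertices. Then $PQB\cup BQA$ is a dart, with functional $F$. The two angles opposite to $BX$ are close to two angles of the triangle $PAX$. Their sum is less than $\pi$, so $a_K(e_B,e_X)\neq0$.

On this four-triangle mesh we seek $\tilde z$, equal to $z^0$ on $\partial K$, and a number $\tilde\mu$ such that
$$
a_K(\tilde z,w)+\tilde\mu F(w)=a_K(z^0,w^0)+\mu F_K(w)
$$
for $w$ in the basis $\{x_2,e_X,e_B\}$ of the test functions. The equation for $x_2$ holds automatically. The equation for $e_X$ determines $\tilde z(B)$, and the one for $e_B$ then determines $\tilde\mu$. It remains to apply Theorem 5.1 to $\tilde z$ and $\tilde\mu$ in the dart. ∎

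## 6. Convergence analysis for $(\mathrm P_h)$

From now on $f=0$ and $\alpha<0<\beta$. With the tracking problem we associate the relaxed problem
$$
(\tilde{\mathrm P})\qquad\min\Big\{\frac12\|y_u+\psi-y_d\|^2+\frac N2\|u\|_\Gamma^2:\ u\in U^{ad},\ \psi\in\mathcal N\Big\}.
$$
It is strictly convex and coercive. Let $(\tilde u,\tilde\psi)$ be its solution, and put $\tilde y=y_{\tilde u}+\tilde\psi$. Below we construct a shape-regular family $\{\mathcal T_h^*\}$, depending only on $\Omega$, for which the following two theorems hold.

**Theorem 6.1.** *Consider the tracking problem.*

1. *On $\{\mathcal T^*_h\}$, $(\bar u_h,\bar y_h)\to(\tilde u,\tilde y)$ strongly in $L^2(\Gamma)\times L^2(\Omega)$.*
2. *We have $\bar u_h\to\bar u$ in $L^2(\Gamma)$ for every shape-regular family if and only if $\bar\phi\in H^2(\Omega)$. If $\bar\phi\notin H^2(\Omega)$, then $\tilde u\ne\bar u$.*
3. *If $\Omega$ is convex, then $\bar\phi\in H^2(\Omega)$ for every target. Otherwise $\bar\phi\notin H^2(\Omega)$ for an open dense set of targets in $L^{\bar p}(\Omega)$, which in particular contains polynomials.*

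**Theorem 6.2.** *Let $\Omega_0$ be a nonempty open set with closure in $\Omega$. Let $y_d\not\equiv0$ be harmonic in $\Omega$, and let $L=\frac12\mathbf 1_{\Omega_0}(y-y_d)^2$. Then $\bar u\neq0$, but on $\{\mathcal T_h^*\}$ we have $\bar u_h\to0$ in $L^2(\Gamma)$ and $\bar y_h\to y_d$ in $L^2(\Omega_0)$.*

To define the meshes, fix a coarse triangulation with boundary edges $\Sigma_i$ that lie in distinct triangles, one ending at each $O_i$. If $\Omega$ is convex, select any one boundary edge $\Sigma_1$. Let $\mathcal T_h^0$ be the uniform refinement into similar triangles scaled by $h=2^{-j}$, with spaces $Y_h^0$ and $Y_{h0}^0$. Its mesh size is a fixed multiple of $h$.

Along each $\Sigma_i$, the first row of triangles inside the coarse triangle consists of congruent parallelograms and one additional triangle. Omit the first and last parallelogram of each row, and denote the others by $K$. We obtain $\mathcal T_h^*$ by giving each $K$ the triangulation of Corollary 5.4, with $n$ so large that $\theta^n\le h^2$. This family is conforming, and its triangles belong to finitely many similarity classes.

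**Lemma 6.3.** *Let $z^0\in Y_{h0}^0$ and the numbers $\mu_K$ satisfy*
$$
a(z^0,w)+\sum_K\mu_KF_K(w)=0\qquad\forall w\in Y^0_{h0}, \tag{6.1}
$$
*and put $|\mu|^2=\sum_K\mu_K^2$. There is a discrete harmonic function $z$ on $\mathcal T_h^*$, equal to $z^0$ outside the parallelograms, such that*
$$
\|z-z^0\|\le Ch|\mu|,\qquad\|z\|_{L^\infty(\Gamma)}\le Ch^2|\mu|.
$$

*Proof.* For $w\in Y^0_{h0}$ we have $|F_K(w)|+\|w\|_{L^\infty(K)}\le C\|\nabla w\|_K$. Testing (6.1) with $z^0$ gives $\|\nabla z^0\|\le C|\mu|$. Apply Corollary 5.4 to $z^0$ and $\mu_K$ in each $K$. The resulting function is discrete harmonic by (5.1) and (6.1), and the estimates follow from (5.2). ∎

We shall also use the following observation. Let $v\in Y_h^0$ have nonzero nodal values $v_l$ only at nodes of one $\Sigma_i$, at least three edges away from its ends. Suppose that $\sum_lv_l=0$. Then
$$
a(v,w)=\sum_K\mu_KF_K(w)\quad\forall w\in Y^0_{h0},\qquad|\mu_K|\le C\sum_l|v_l|. \tag{6.2}
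$$
Only parallelograms touching the smallest segment that contains those nodes occur in the sum. Indeed, $a(e_l,w)$ is a linear combination of the values of $w$ at two consecutive nodes of the first interior row, with coefficients independent of $l$. So (6.2) follows by summation by parts.

**Lemma 6.4.** *For every $\psi\in\mathcal N$ there are discrete harmonic functions $z_h$ on $\mathcal T_h^*$ with $\|z_h-\psi\|\to0$ and $\|z_h\|_{L^\infty(\Gamma)}\to0$.*

*Proof.* We may assume that $\Omega$ is nonconvex. Let $R_h$ be the Ritz projection onto $Y_{h0}^0$, and let $\lambda^*=\max_i\lambda_i<1$. For an integer $\rho$, let $\mathcal K$ consist of the first $6\rho$ parallelograms next to each $O_i$. We claim that, for a large fixed $\rho$ and all small $h$,
$$
\max_{K\in\mathcal K}|F_K(R_hS)|\ge ch^{\lambda^*}\max_i|c_i|\qquad\text{for all }S=\sum_ic_iS_i. \tag{6.3}
$$

Choose $i$ maximizing $|c_i|h^{\lambda_i}$. The standard energy estimate gives $\|\nabla(S-R_hS)\|\le C|c_i|h^{\lambda_i}$.

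Fix a compactly supported Lipschitz function on the closed sector at $O_i$ that vanishes near the vertex and on the side not containing $\Sigma_i$. On the other side, let it be piecewise linear with the values $0,1,0,-1,0$ at $r=1,\dots,5$, and zero elsewhere. Dilate it by $\rho$ times the edge length on $\Sigma_i$, and let $\chi\in Y_h^0$ be its interpolant. Then $\|\nabla\chi\|\le C$ independently of $\rho$, and the boundary nodal values of $\chi$ sum to zero.

For small $h$, $S$ is harmonic on the support of $\chi$. Since $r^{\lambda_i-1}$ is strictly decreasing,
$$
|a(S,\chi)|=|(\partial_\nu S,\chi)_\Gamma|=c\,|c_i|(\rho h)^{\lambda_i}.
$$
For large $\rho$ it follows that $|a(R_hS,\chi)|\ge|c_i|h^{\lambda_i}$.

Write $\chi=v+\chi_0$, where $\chi_0\in Y_{h0}^0$ and $v$ vanishes at the interior nodes. Then $a(R_hS,\chi_0)=a(S,\chi_0)=0$. Applying (6.2) to $v$ gives (6.3).

Now let $\psi=\sum_i\gamma_i\psi_i$. By (6.3) and finite-dimensional duality, there are numbers $\mu_K$, zero for $K\notin\mathcal K$, such that
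$$
\sum_K\mu_KF_K(R_hS_i)=-\gamma_i\quad(1\le i\le k),\qquad|\mu|\le Ch^{-\lambda^*}.
$$
Define $z^0$ by (6.1). For $g\in L^2(\Omega)$, the decomposition (2.1) gives
$$
(z^0,g)=a(z^0,R_hw_g)=(\psi,g)-\sum_K\mu_KF_K(R_hw_g^{\rm reg}).
$$
For every $q\in(2,\infty)$, the energy estimate and the embedding $H^2\subset W^{1,q}$ yield
$$
|F_K(R_hw_g^{\rm reg})|\le C\|\nabla R_hw_g^{\rm reg}\|_K\le Ch^{1-2/q}\|g\|.
$$
Hence $\|z^0-\psi\|\le Ch^{1-2/q-\lambda^*}$, which tends to zero for large $q$. Lemma 6.3 completes the proof. ∎

*Proof of Theorem 6.1.* Consider first an arbitrary shape-regular family. Since $J_h(\bar u_h)\le J_h(0)$, the pairs $(\bar u_h,\bar y_h)$ are bounded. By Corollary 3.3, every weak limit point $(u,y)$ has $y-y_u\in\mathcal N$. It is therefore feasible for $(\tilde{\mathrm P})$. Consequently, if
$$
\limsup J_h(\bar u_h)\le\min(\tilde{\mathrm P}), \tag{6.4}
$$
then lower semicontinuity, uniqueness, and convergence of the norms give $(\bar u_h,\bar y_h)\to(\tilde u,\tilde y)$ strongly.

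The traces of the functions $U\in C^\infty(\bar\Omega)$ with $\alpha<U<\beta$ are dense in $U^{ad}$. By Céa's lemma, the discrete harmonic extension of $I_hU|_\Gamma$ converges to $y_U$. Thus $\limsup J_h(\bar u_h)\le\min(\mathrm P)$ for every family.

On $\mathcal T_h^*$ we may add to this extension the function $z_h$ of Lemma 6.4. The trace of the sum is admissible for small $h$. This proves (6.4), and hence part 1.

Suppose that $\bar\phi\in H^2(\Omega)$. Then $\bar y-y_d=-\Delta\bar\phi$ is orthogonal to $\mathcal N$, so $(\bar u,0)$ satisfies the optimality conditions of $(\tilde{\mathrm P})$. It follows that $\tilde u=\bar u$ and that (6.4) holds for every family.

Suppose that $\bar\phi\notin H^2(\Omega)$. Then some $S_i$ has a nonzero coefficient in the decomposition (2.1) of $\bar\phi$, and $|\partial_\nu\bar\phi|\to\infty$ at $O_i$. By (2.3), $\bar u$ equals $\alpha$ or $\beta$ near $O_i$, as observed in [1].

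On the other hand, the optimality conditions of $(\tilde{\mathrm P})$ say that $g=\tilde y-y_d$ is orthogonal to $\mathcal N$ and that $\tilde u=\operatorname{Proj}_{[\alpha,\beta]}(\partial_\nu w_g/N)$. Since $g\in L^p(\Omega)$ for some $p>2$, we have $w_g\in C^1(\bar\Omega)$. Its gradient vanishes at the vertices, because $w_g=0$ on $\Gamma$. So $\tilde u$ tends to zero at $O_i$, and $\tilde u\neq\bar u$. With part 1, this proves part 2.

For part 3, consider the map $y_d\mapsto g=\bar y-y_d$. By (2.3) it is a bijection of $L^{\bar p}(\Omega)$, with inverse
$$
g\mapsto y_u-g,\qquad u=\operatorname{Proj}_{[\alpha,\beta]}(\partial_\nu w_g/N).
$$
Both maps are continuous, because the states depend continuously on the data in $L^2(\Omega)$ and take values in $[\alpha,\beta]$. We have $\bar\phi\in H^2(\Omega)$ exactly when $g\perp\mathcal N$. If $\mathcal N\neq\{0\}$, this condition defines a proper closed subspace, whose complement is open and dense. ∎

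*Proof of Theorem 6.2.* We first show that $y_d$ is in the $L^2(\Omega_0)$-closure of the states $y_{v'}$, where $v\in C_c^\infty(\Sigma_1)$ and $v'$ is the tangential derivative.

Let $g\in L^2(\Omega_0)$, extended by zero, be orthogonal to these states. By (2.2), $\partial_\nu w_g$ is constant on $\Sigma_1$. The function $w_g$ is harmonic in a connected collar of $\Gamma$. By uniqueness for the Cauchy problem, it is affine there. Since it vanishes on $\Gamma$, it has compact support in $\Omega$. Therefore $(g,y_d)=(-\Delta w_g,y_d)=0$, which proves the claim.

In particular $J'(0)\ne0$. As $\alpha<0<\beta$, it follows that $\bar u\ne0$.

Now fix $v$. Let $v_h\in Y_h^0$ have the forward difference quotients of $v$ as its nodal values on $\Sigma_1$, and let its other nodal values be zero. These values sum to zero. Choose $z^0\in Y^0_{h0}$ so that $z^0+v_h$ is discrete harmonic on $\mathcal T_h^0$. The traces converge to $v'$ in $H^1(\Gamma)$, so $z^0+v_h\to y_{v'}$ in $H^1(\Omega)$.

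By (6.2), $z^0$ satisfies (6.1) with $|\mu|\le Ch^{-3/2}$. Lemma 6.3 gives a discrete state on $\mathcal T_h^*$ whose control is $O(h^{1/2})$ in $L^\infty(\Gamma)$. For small $h$ this control is admissible, and the state equals $z^0+v_h$ in $\Omega_0$. Hence
$$
\limsup J_h(\bar u_h)\le\tfrac12\|y_{v'}-y_d\|^2_{\Omega_0}.
$$
The right-hand side can be made arbitrarily small, so $J_h(\bar u_h)\to0$. ∎

## 7. Optimality of the order $1/2$

**Theorem 7.1.** *Let $\Omega$ be convex and $\alpha<0<\beta$. There exist a tracking problem with $y_d,\bar y,\bar\phi\in C^\infty(\bar\Omega)$ and a shape-regular sequence of meshes with $h\to0$ such that*
$$
\|\bar y-\bar y_h\|\ge ch^{1/2},\qquad\|\bar u-\bar u_h\|_\Gamma\ge c\,\frac{h^{1/2}}{|\log h|}.
$$

*Proof. Step 1: the data.* Let $\hat T$ be a triangle of a coarse triangulation, with base $\hat E\subset\Gamma$ on the $x_1$-axis. Fix a closed segment $\Sigma$ in the interior of $\hat E$. Let $\chi$ be a smooth function that equals one near $\Sigma$ and vanishes near the other sides of $\Omega$. Put $\bar\phi=\chi x_2^2/2$ and $y_d=\Delta\bar\phi$.

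Then $y_d=1$ near $\Sigma$, and (2.3) shows that $\bar u=0$ and $\bar y=0$. For a discrete harmonic function $y$ we have $(y_d,y)=-a(y,\bar\phi-I_h\bar\phi)$. Lemma 3.2 and the interpolation estimate give
$$
|(y_d,y)|\le Ch^{1/2}\|y\|,\qquad|(y_d,y)|\le Ch\|\nabla y\|. \tag{7.1}
$$

*Step 2: a local problem.* Bisect $\hat T$ by the median from its apex $A$. In one half, choose an interior point $B$ such that $AB$ is not vertical. Label the base vertices of this half $P$ and $Q$ so that $PQB\cup BQA$ is a dart. Give the dart the triangulation $\mathcal D_n$, and keep $PBA$ and the other half as single triangles.

Let $\mathcal M_n$ be the space of finite element functions $z$ on $\hat T$ that vanish on the upper sides and satisfy $a_{\hat T}(z,w)=0$ for all finite element functions $w$ vanishing on $\hat E$. Extended by zero, such functions are discrete harmonic. Define
$$
G_n(t)=\max\Big\{\int_{\hat T}z\,dx-\frac12\|z\|_{\hat T}^2-\frac t2\|z\|^2_{\hat E}:\ z\in\mathcal M_n,\ \alpha\le z\le\beta\text{ on }\hat E\Big\}.
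$$
This function is nonincreasing in $t>0$, and $0\le G_n\le|\hat T|/2$.

Let $z^0$ be the hat function of $B$ on the three triangles $PQB$, $BQA$, $PBA$. Since $a_{\hat T}(z^0,x_2)=0$, there is $\mu$ such that $a_{\hat T}(z^0,w)+\mu F(w)=0$ for all piecewise linear $w$ on these triangles that vanish on the base. Theorem 5.1 turns $z^0$ into an element $z_n\in\mathcal M_n$.

We fix $\varepsilon$ in that theorem so that $\varepsilon(1+|\mu|)\le|PBA|/6$. Then
$$
\int_{\hat T}z_n\,dx\ge|PBA|/6,\qquad|z_n|\le C\text{ in }\hat T,\qquad|z_n|\le C\theta^n\text{ on }\hat E.
$$
A small fixed multiple of $z_n$ shows that $G_n(t)\ge c_0>0$ for $t\le\theta^{-2n}$.

On the other hand, each $z\in\mathcal M_n$ minimizes the energy among finite element functions with its boundary values. The boundary edges have length at least $cC^{-n}$, so $\|z\|_{\hat T}\le C_2^n\|z\|_{\hat E}$. Thus $G_n(t)\le c_0/2$ for $t\ge C_3^n$.

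There are $O(n)$ dyadic steps between these two ranges of $t$. For each large $n$ we can therefore find $h=2^{-j}$, with $|\log h|\ge cn$, such that
$$
G_n(N/h)\ge c_0/2,\qquad G_n(N/h)-G_n(2N/h)\ge c/n. \tag{7.2}
$$

*Step 3: the state error.* The uniform refinement $\mathcal T_h^0$ has $k_h$ triangles $T$ with base in $\Sigma$, where $c/h\le k_h\le C/h$. They are translates of $h\hat T$. Give each of them the triangulation of Step 2. This defines our sequence of meshes. Put
$$
\mathcal G=J_h(0)-J_h(\bar u_h)=(y_d,\bar y_h)-\tfrac12\|\bar y_h\|^2-\tfrac N2\|\bar u_h\|_\Gamma^2.
$$
Using the local maximizer in each $T$ as a competitor, we find
$$
\mathcal G\ge k_hh^2G_n(N/h)\ge ch. \tag{7.3}
$$
By (7.1), $\mathcal G\le Ch^{1/2}\|\bar y_h\|$. This proves the first inequality of the theorem.

*Step 4: the control error.* Let $y^b$ be piecewise linear on the quasi-uniform mesh in which the triangles $T$ are merely bisected. We require that $y^b=\bar y_h$ at the nodes of $\mathcal T_h^0$, and that both functions have the same mean on the base of each $T$. By shape regularity, the boundary edges adjacent to nodes of $\mathcal T_h^0$ have length at least $ch$. Hence $\|y^b\|_\Gamma\le C\|\bar u_h\|_\Gamma$.

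We have $\bar y_h=y^b+\sum_Tz_T$, with $z_T$ supported in $T$. Each $z_T$ satisfies the discrete equation at the nodes inside $T$. Its mean on the base is zero, so $a_T(z_T,x_2)=0$ as well. Thus $z_T$ is a scaled element of $\mathcal M_n$, and $y^b$ is discrete harmonic.

Comparing $y^b$ with the function that has the same trace and vanishes at the interior nodes of $\mathcal T_h^0$, we get
$$
\|\nabla y^b\|^2+\sum_T\|y^b\|_{L^\infty(T)}^2\le Ch^{-1}\|\bar u_h\|_\Gamma^2. \tag{7.4}
$$
Since $\sum_T\|z_T\|^2_\Gamma\le C\|\bar u_h\|^2_\Gamma$, we also have
$$
\mathcal G\le(y_d,y^b)+C\|\bar u_h\|_\Gamma^2+\sum_T\Big[(1-y^b,z_T)-\tfrac12\|z_T\|^2-N\|z_T\|_\Gamma^2\Big].
$$

Let $\epsilon_T=C\|y^b\|_{L^\infty(T)}$, with $C$ large. After scaling to $\hat T$, we have $\|y^b\|_{\hat T}\le\epsilon_T$, and $z=z_T/(1+\epsilon_T)$ satisfies the control bounds. The bracket is therefore at most
$$
h^2(1+\epsilon_T)\Big[G_n(2N/h)+\epsilon_T\|z\|_{\hat T}-\frac{\epsilon_T}2\|z\|_{\hat T}^2\Big]\le h^2\big[G_n(2N/h)+C(\epsilon_T+\epsilon_T^2)\big].
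$$
Summing over $T$, and using (7.4) and the second estimate of (7.1), we obtain
$$
\mathcal G\le k_hh^2G_n(2N/h)+C\big(h^{1/2}\|\bar u_h\|_\Gamma+\|\bar u_h\|_\Gamma^2\big).
$$
Together with (7.2) and (7.3), this gives $ch/n\le h^{1/2}\|\bar u_h\|_\Gamma+\|\bar u_h\|_\Gamma^2$. Hence $\|\bar u_h\|_\Gamma\ge ch^{1/2}/n\ge ch^{1/2}/|\log h|$. ∎
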